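# Normalized Gradient Descent with Vanishing Noise: Random Sojourns at Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalized gradient descent (NGD) can reach a saddle point in finite time, and a Filippov solution may then rest there for any length of time. This note asks which resting time is selected by vanishing Brownian noise. At an analytic critical point with nonzero Hessian, it is shown that the selected solution rests forever, almost surely, if and only if the point is a fourth-order local minimum. It leaves at once if the point is not a third-order local minimum. Between these cases, when the Hessian has rank at least two, the resting time is positive and remains random in the limit. Its law is identified as the explosion time of a Langevin diffusion with a quartic potential. Random delays can occur from open sets of initial conditions.

## I. Introduction

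For an objective $f:\mathbb R^d\to\mathbb R$, continuous-time NGD [2] is the differential equation

$$\dot x=-N(x),\qquad N:=\nabla f/|\nabla f|. \tag{1}$$

It follows the orbits of gradient descent (GD) at unit speed. Murray, Swenson and Kar [1] proved that a trajectory which misses a non-degenerate saddle point crosses a small $r$-ball around it in time at most $5\sqrt\kappa\,r$, where $\kappa$ is the condition number of the Hessian. They also observed that a Filippov solution which hits the saddle may sojourn there indefinitely. Equation (1) does not determine the length of the sojourn. At a degenerate saddle this ambiguity can affect an open set of initial conditions.

How long, then, does NGD stay at a saddle point? A natural way to decide is to let $\varepsilon\to0$ in

$$dX^\varepsilon_t=-N(X^\varepsilon_t)\,dt+\sqrt{2\varepsilon}\,dW_t. \tag{2}$$

For GD, the corresponding limit stays forever at every critical point. For NGD, the answer depends on the Taylor expansion of $f$ through order four. Informally, for an analytic critical point $x^*$ with nonzero Hessian, the results are as follows.

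**Main Result 1** (Theorem 7): If $f$ decreases from $x^*$ at second or third order, the limiting sojourn time is zero. Otherwise, if the Hessian has rank at least two, the sojourn time is a constant multiple of the explosion time of an explicit diffusion. No genericity assumption is needed, and $x^*$ need not be isolated.

**Main Result 2** (Corollary 8): The solution of (2) started at $x^*$ converges to the constant path if and only if $x^*$ is a fourth-order local minimum.

**Main Result 3** (Theorem 12): Both finite random delays and permanent trapping at a saddle point occur from open sets of initial conditions.

**Literature Review:** Escape guarantees for noisy NGD [3] and perturbed GD [4] require a negative Hessian eigenvalue. Anandkumar and Ge [5] use third derivatives to reach third-order local minima, and show that finding fourth-order ones is NP-hard. Karatapanis [6] obtains a step-size threshold for escape from one-dimensional degenerate saddles. These works do not address the selection problem for (1).

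Selection by vanishing noise goes back to Bafico and Baldi [7]. The limits are Filippov solutions [8], and bounded drifts in one dimension are treated in [9]. In the Peano problems of [10]–[12], the selected solutions leave the singular point immediately, and the question is which way they go. Here the departure time itself is random. The closest work in method is that of Kulik and Pilipenko [13], who average over a fast coordinate near an attracting hyperplane. Their Remark 1.3 also recalls that zero-noise limits can be non-Markov. Their averaging principle assumes a bounded slow drift. In our problem the rescaled drift is singular in the fast variable, and the averaged equation explodes.

Several ideas below are borrowed: diffusion along an attracting manifold [14], averaging through occupation measures [15], separating a noise-dominated from a drift-dominated regime [10], distance to a center-stable manifold as a Lyapunov function [16], coupling along a direction of negative curvature [4], and the dissipation estimate of [1].

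**Organization:** Section II fixes notation, and Section III gives an example. Section IV relates (2) to a Langevin diffusion. Section V gives the sojourn-time theorem, and Section VI treats other initial conditions. All proofs are in Section VII.

## II. Preliminaries

We use the following notation.

- $|\cdot|$ is the Euclidean norm, and $B_r$ is the open ball of radius $r$ about $0$.
- $\tau_r$ is the exit time of $X^\varepsilon$ from $B_r$.
- $\mathcal L=\varepsilon\Delta-N\cdot\nabla$ is the generator of (2).
- $L=\log(1/\varepsilon)$.
- $c$ and $C$ are positive constants, independent of $\varepsilon$, that may change from line to line.

**Assumption 1.** The function $f$ is $C^1$, and is real analytic near a critical point $x^*$ with $H:=D^2f(x^*)\ne0$. We normalize $x^*=0$ and $f(0)=0$.

Set $N=0$ at critical points. Since $N$ is bounded and measurable, (2) has a unique strong solution [17]. By Girsanov's theorem, the solution spends zero time in any Lebesgue-null set. We may therefore ignore the critical points near $0$ when estimating $\mathcal L$. Boundedness of $N$ also makes the laws of $X^\varepsilon$, $\varepsilon\le1$, tight in $C([0,\infty);\mathbb R^d)$.

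**Definition 2.** A *zero-noise limit from* $x_0$ is a limit in law $X$ of solutions of (2) with $X_0^\varepsilon=x_0$, along a sequence $\varepsilon\to0$. When $x_0=x^*$, its *sojourn time* is
$$\sigma=\inf\{t\ge0:X_t\ne x^*\}\in[0,\infty].$$

**Definition 3** (cf. [5]). The point $x^*$ is a *$j$th-order local minimum* if $f(x)\ge f(x^*)-o(|x-x^*|^j)$ as $x\to x^*$.

## III. Sojourn at a Saddle Point: Example and Intuition

We begin with a heuristic. Let $f(u,y)=\frac12|y|^2-\frac1k u^k$, with $u\in\mathbb R$, $y\in\mathbb R^n$, $n\ge2$ and $k\ge3$. Near the saddle, NGD spends almost all of its unit speed pushing $y$ back against the noise. The variable $y$ equilibrates to a density proportional to $e^{-|y|/\varepsilon}$, under which $1/|y|$ has mean $1/((n-1)\varepsilon)$. This suggests

$$du\approx\frac{u^{k-1}}{(n-1)\varepsilon}\,dt+\sqrt{2\varepsilon}\,dW.$$

The drift overtakes the noise at $|u|\approx\varepsilon^{2/k}$, a distance reached in time $\varepsilon^{4/k-1}$. This time vanishes for $k=3$, diverges for $k>4$, and has order one for $k=4$.

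**Example 4.** Let $f=\frac12(y_1^2+y_2^2)-\frac14u^4$. Away from $0$, a zero-noise limit solves (1), so $|y|$ cannot increase and $|u|$ cannot decrease. Theorem 7 and symmetry therefore show that $X^\varepsilon$, started at $0$, converges in law to

$$X_t=\big(\pm(t-\zeta)_+,\,0,\,0\big).$$

Here $\zeta$ is the explosion time of $dZ=Z^3ds+\sqrt2\,dB$ with $Z_0=0$, and the sign is an independent fair coin. The one-dimensional exit-time formula gives

$$\mathbb E\zeta=\int_0^\infty\!\!\int_0^z e^{(w^4-z^4)/4}\,dw\,dz=\frac{\sqrt\pi}{2}\int_0^1\frac{ds}{\sqrt{1-s^4}}=\frac{\Gamma(1/4)^2}{8\sqrt2}\approx1.16.$$

Since $\mathbb P(\zeta\le t)=o(t)$ as $t\to0$, the delay is not exponential. Thus the limit is not a time-homogeneous Markov process.

## IV. Noisy NGD: Structural Properties

Suppose $H\succeq0$, with rank $n\ge1$, and put $m=d-n$. Choose orthogonal coordinates $x=(u,y)\in\mathbb R^m\times\mathbb R^n$ in which $H=\operatorname{diag}(0,A)$ with $A\succ0$. The implicit function theorem gives an analytic map $\phi(u)=O(|u|^2)$ with $\partial_yf(u,\phi(u))=0$. With $v=y-\phi(u)$ and $g(u)=f(u,\phi(u))$, we have

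$$f=g(u)+\tfrac12v^TAv+O(|x||v|^2),\qquad g=P_3+P_4+O(|u|^5),$$

where $P_j$ is a form of degree $j$. Hence $x^*$ is a third-order local minimum exactly when $P_3=0$. It is a fourth-order local minimum exactly when, in addition, $P_4\ge0$.

Set $(k,P)=(3,P_3)$ if $P_3\neq0$, and $(k,P)=(4,P_4)$ otherwise. Consider the Langevin diffusion

$$dZ_s=-\nabla P(Z_s)\,ds+\sqrt2\,dB_s\quad\text{in }\mathbb R^m. \tag{3}$$

Let $\zeta_R$ be its exit time from the ball of radius $R$, and let $\zeta=\lim_{R\to\infty}\zeta_R$ be its explosion time. If $m=0$, set $\zeta=\infty$.

The transverse motion is governed by the operator $\mathcal G=\Delta-\frac{AV}{|AV|}\cdot\nabla$ on $\mathbb R^n$. Its drift is bounded, and $\mathcal G|V|^2\to-\infty$ as $|V|\to\infty$. Under these conditions there is exactly one probability measure $\pi$ with $\int\mathcal G\psi\,d\pi=0$ for all $\psi\in C_c^\infty$, and $\pi$ has a continuous density [18, Chs. 1, 2, 4]. For $n\ge2$ we may thus define

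$$c_A=\int|AV|^{-1}\,\pi(dV)\in(0,\infty).$$

The relevant length and time scales are

$$\ell=\Big(\frac{\varepsilon^2}{\Lambda}\Big)^{1/k},\qquad t_\varepsilon=\frac{\ell^2}{\varepsilon},\qquad\text{where }\ \Lambda=\begin{cases}c_A,&n\ge2,\\ (1-2/k)L/A,&n=1.\end{cases}$$

If $k=4$ and $n\ge2$, then $t_\varepsilon=c_A^{-1/2}$. In all other cases $t_\varepsilon\to0$.

Call a family of initial conditions *admissible with limit $z$* if $u/\ell\to z$ and $|v|=O(\varepsilon L)$. The initial condition $x^*$ is admissible with limit $0$.

**Proposition 5** (Reduction). *Take admissible initial conditions with limit $z$. Let $Z$ solve (3) from $z$, driven by the $u$-component of $t_\varepsilon^{-1/2}W_{t_\varepsilon s}$. For all $S>0$ and $R>|z|$,*
$$\sup_{s\le S\wedge\zeta_R}\big|\ell^{-1}X^\varepsilon_{t_\varepsilon s}-(Z_s,0)\big|\to0\quad\text{in probability}.$$

The next result describes when and how (3) explodes. Put $h(z)=-P(z)/|z|^k$.

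**Proposition 6** (Explosion). *The following hold from every initial point.*

*(i) Almost surely $\zeta>0$, and $\mathbb P(\zeta>S)>0$ for every $S$.*

*(ii) If $P\ge0$, then $\zeta=\infty$ a.s. Otherwise $\mathbb P(\zeta<\infty)>0$, and $\liminf_{s\uparrow\zeta}h(Z_s)>0$ a.s. on $\{\zeta<\infty\}$.*

*(iii) If $P$ is a nonzero cubic, then $\zeta<\infty$ a.s. The same holds for a quartic that takes a negative value and has no nonzero critical point.*

## V. Sojourn Times at Saddle Points

**Theorem 7** (Sojourn Time). *Under Assumption 1, every zero-noise limit from $x^*$ has the following properties.*

*(i) If $x^*$ is not a third-order local minimum, then $\sigma=0$ a.s.*

*(ii) If $x^*$ is a third-order local minimum and $\operatorname{rank}H\ge2$, then*
$$\sigma\overset{\rm law}{=}\zeta/\sqrt{c_A},$$
*where $\zeta$ is the explosion time of (3) with $P=P_4$ and $Z_0=0$.*

*(iii) If $x^*$ is a third-order local minimum and $\operatorname{rank}H=1$, then $\mathbb P(\sigma=0)\ge\mathbb P(\zeta<\infty)$, with the same $\zeta$.*

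*(iv) If $x^*$ is a fourth-order local minimum, then $\sigma=\infty$ a.s.*

Combined with Proposition 6(ii) and tightness, this gives the following criterion.

**Corollary 8.** *Let $X_0^\varepsilon=x^*$. Then $X^\varepsilon\to x^*$ in probability, uniformly on bounded time intervals, if and only if $x^*$ is a fourth-order local minimum.*

In particular, for $f=|y|^2+P_4(u)$, the limit can move exactly when $P_4$ takes a negative value. Deciding this is NP-hard [19].

**Remark 9** (Dimension). If $A=\alpha I_n$, then $\pi\propto e^{-|V|}dV$, and part (ii) reads $\sigma\overset{\rm law}=\sqrt{\alpha(n-1)}\,\zeta$. Thus the delay grows with dimension, unlike the bound of [1]. Peano's saddle $(y_1-u^2)(y_1-2u^2)$ has $P_4=-u^4/4$ and $n=1$, so it is left immediately. Adding $y_2^2$ to the objective creates a delay distributed as $\sqrt2$ times that of Example 4.

**Remark 10** (Escape itself can be random). On $\mathbb R^6\times\mathbb R$ take $P(z',w)=\rho^2w^2-w^4$, where $\rho=|z'|$. Let $\Phi=\rho^{-2}+(2w^2+w^4)\rho^{-4}$. Then
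$$(\Delta-\nabla P\cdot\nabla)\Phi=\rho^{-4}w^2\,(12+32w^2+24w^4-4\rho^2-8\rho^2w^2).$$
On $\{\Phi\le1/100\}$ this is nonpositive. Also $P\ge0$ there, so no explosion occurs inside this set. The diffusion reaches $\{\Phi<1/200\}$ with positive probability, and then stays in the larger set forever with probability at least $1/2$. For $n\ge2$ it follows that $0<\mathbb P(\sigma=\infty)<1$.

**Remark 11** (Scope). The hypothesis $H\neq0$ cannot be dropped, since $-|x|^6$ and $-|x|^2$ have the same normalized gradient. Under Assumption 1, the law of $\sigma$ is determined except in one case: $n=1$, $k=4$, and $P_4$ both takes negative values and has a nonzero critical point. There we prove only the bound in (iii), which suffices for Corollary 8.

## VI. Delays From an Open Set of Initial Conditions

**Theorem 12.** *Let $x^*$ be a third-order local minimum with $\operatorname{rank}H\ge2$. Suppose the restriction of $P_4$ to the unit sphere has a strict local minimum with positive value. Then there is a nonempty open set $O$ such that every zero-noise limit from a point of $O$ almost surely rests at $x^*$ on a time interval of positive length. Moreover:*

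*(i) For every $T$, it rests there for time at least $T$ with positive probability.*

*(ii) If $P_4\ge0$, it almost surely rests there forever.*

*(iii) If $P_4$ takes a negative value and has no nonzero critical point, it almost surely leaves $x^*$ again.*

For example, (i) and (iii) apply to $f=y_1^2+y_2^2+u_1^4+10u_1^2u_2^2-u_2^4$. Replacing $u_2^4$ by $u_2^6$ gives a saddle point to which (ii) applies.

## VII. Proofs of Main Results

Subsections A–C assume $H\succeq0$. Throughout, $\varepsilon$ is small.

### A. Reduction to the Langevin diffusion

Put $\xi=u+D\phi(u)^Tv$. Then $(\xi,v)=x+O(|x|^2)$ are local coordinates. Let $q=D\xi\,\nabla f$ and $p=Dv\,\nabla f$. We claim that

$$q=\nabla P(\xi)+O(|v|^2+|\xi|^k),\qquad p=Av+O(|x||\nabla f|), \tag{4}$$

$$|\nabla f|=(1+O(|x|))\sqrt{|Av|^2+|q|^2}\le C(|v|+|\xi|^{k-1}). \tag{5}$$

Indeed, $\partial_yf=Av+O(|x||v|)$, so $|v|\le C|\nabla f|$. Since $p=\partial_yf-D\phi\,\partial_uf$, the estimate for $p$ follows. Next, $\partial_uf+D\phi^T\partial_yf=\nabla g(u)+O(|v|^2)$. This gives

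$$q=\nabla g(u)+O\big(|v|^2+(|u|^2+|v|)|\partial_uf|\big),\qquad|\partial_uf|\le C(|u|^{k-1}+|u||v|+|v|^2).$$

The estimate for $q$ now follows from Young's inequality and $\xi=u+O(|u||v|)$. Finally, (5) holds because $(q,Av)=\nabla f+O(|x||\nabla f|)$.

To control the transverse motion, define
$$Y=\varepsilon^{-1}\big(\sqrt{|v|^2+\varepsilon^2}-|\xi|^{k-1}\big).$$
Then $|v|\le\varepsilon Y+|\xi|^{k-1}$.

**Lemma 13.** *There is $r_0>0$ with the following property. Suppose $X_0^\varepsilon\in B_{r_0}$, $Y(X^\varepsilon_0)\le CL$, and $T$ is bounded. Then for some $C'$,*
$$\mathbb P\Big(\sup_{t\le T\wedge\tau_{r_0}}Y>C'L\Big)\to0,\qquad\mathbb E\int_0^{T\wedge\tau_{r_0}}Y_+^2\,dt\le C'(T+\varepsilon L^3).$$

*Proof.* Let $w=\varepsilon Y$. On a small ball, $|\nabla w|\le2$ and $\varepsilon\Delta w\le C/\max(1,Y)$. If $Y\ge2$, then $|v|\ge\varepsilon+|\xi|^{k-1}$, so (4) and (5) give
$$N\cdot\nabla w=\frac{v^TAv}{\sqrt{|v|^2+\varepsilon^2}\,|\nabla f|}+O(|x|)\ge c.$$
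Thus $\mathcal Lw\le C$ on the ball, and $\mathcal Lw\le-c$ where $Y$ exceeds a constant. Now $\varepsilon\mathcal LF(Y)=F'(Y)\mathcal Lw+F''(Y)|\nabla w|^2$. For a small fixed $a>0$ this yields
$$\varepsilon\mathcal Le^{aY}\le C,\qquad\varepsilon\mathcal LY_+^3\le C-cY_+^2.$$
By optional stopping, the probability that $Y$ reaches $\lambda$ is at most $(e^{aY(X_0^\varepsilon)}+CT/\varepsilon)e^{-a\lambda}$. This gives the first claim. Dynkin's formula for $Y_+^3$ gives the second. ∎

At time $t=t_\varepsilon s$, write
$$Z^\varepsilon_s=\xi/\ell,\qquad V_s=v/\varepsilon,\qquad Q_s=q/\ell^{k-1},$$
and let $\delta=\ell^{k-1}/\varepsilon$. Both $\delta$ and $\varepsilon/t_\varepsilon$ decay like positive powers of $\varepsilon$, up to logarithms. In particular, $\log(1/\delta)=(1-2/k)L+O(\log L)$.

Fix $S$ and admissible initial conditions. Let $\theta$ be the first time at which $s=S$, $|Z^\varepsilon_s|=2L^3$, or $Y=L^2$. By Lemma 13, the last alternative has probability $o(1)$. Up to $\theta$ we have

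$$|x|=o(1),\qquad|V|\le2L^2,\qquad Q=\nabla P(Z^\varepsilon)+O(\ell L^{12}),\qquad|Q|\le L^{10}. \tag{6}$$

Let $\hat W_s=t_\varepsilon^{-1/2}W_{t_\varepsilon s}$, and let $\Pi$ be the projection onto $u$. Itô's formula and (5) give

$$dZ^\varepsilon=-\frac{\ell^k}{\varepsilon^2}\,\frac{(1+o(1))\,Q\,ds}{\sqrt{|AV|^2+\delta^2|Q|^2}}+O(\ell)\,ds+\sqrt2\,(\Pi+o(1))\,d\hat W. \tag{7}$$

The errors are uniform, and the factor $1+o(1)$ is scalar. To average the singular denominator, set $b_+=L^{-2}$, $b_-=L^{10}$, and
$$K^\pm_s=\int_0^s\frac{ds'}{\Lambda\sqrt{|AV_{s'}|^2+\delta^2b_\pm^2}}.$$

**Lemma 14.** *We have $\sup_{s\le\theta}|K^\pm_s-s|\to0$ in probability.*

*Proof.* By monotonicity, it suffices to treat $s\wedge\theta$ for each fixed $s$. Itô's formula gives

$$\int_0^{s\wedge\theta}\big(\operatorname{tr}(\mathsf aD^2\psi)-\mathsf b\cdot\nabla\psi\big)(V)\,ds'=\frac{\varepsilon}{t_\varepsilon}\big(\psi(V_{s\wedge\theta})-\psi(V_0)\big)+\mathcal M_s. \tag{8}$$

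Here $\mathsf a=Dv\,Dv^T=I+o(1)$. The vector $\mathsf b=p/|\nabla f|-\varepsilon\Delta v$ is bounded, and $\mathsf b-AV/|AV|\to0$ uniformly on $\{|V|\ge\eta\}$ for each $\eta>0$. The martingale $\mathcal M$ has variance at most $CS(\varepsilon/t_\varepsilon)\sup|\nabla\psi|^2$, the supremum being over $|V|\le2L^2$. So (8) tends to zero in mean square whenever this supremum stays bounded.

Let $\mu^\varepsilon$ be the occupation measure of $V$ on $[0,s\wedge\theta]$, and let $\varrho=(|V|^2+\eta^2)^{1/2}$. The function $\varrho$ is convex, with $D^2\varrho\succeq(c/\eta)I$ on $\{|V|\le\eta\}$. Taking $\psi=\varrho$ in (8) gives

$$\limsup_{\varepsilon\to0}\mathbb E\mu^\varepsilon(|V|\le\eta)\le C\eta. \tag{9}$$

*Case $n=1$.* Take $\psi'(V)=(A\Lambda)^{-1}\operatorname{arsinh}(AV/(\delta b_\pm))$. Then $\psi''$ is the integrand of $K^\pm$. The function $\psi'$ is bounded on $|V|\le2L^2$, and tends to $\operatorname{sign}V$ uniformly on $\eta\le|V|\le2L^2$. By (9), $\int_0^{s\wedge\theta}(\mathsf b\psi'-1)\,ds'\to0$ in probability. Now (8) proves the claim.

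*Case $n\ge2$.* For $\psi=\varrho^{1/2}$ we have $D^2\psi=\frac12\varrho^{-3/2}(I-\frac32VV^T/\varrho^2)$. The integrand in (8) is therefore at least
$$\tfrac15\varrho^{-3/2}-C\varrho^{-1/2}\ge\tfrac1{10}\varrho^{-3/2}-C.$$
Take expectations and let $\eta\to0$. Together with Lemma 13, this gives

$$\mathbb E\int\big(|V|^{-3/2}+|V|^2\big)\,d\mu^\varepsilon\le C. \tag{10}$$

Hence the random measures $\mu^\varepsilon$ are tight, and any limit $\mu$ has no atom at $0$. Apply (8) to a countable dense family of test functions. Almost surely, $\int\mathcal G\psi\,d\mu=0$ for all $\psi\in C_c^\infty$, so $\mu=\mu(\mathbb R^n)\pi$.

The integrand of $K^\pm$ is bounded by $1/(c_A|AV|)$ and converges to it uniformly away from $0$. By (10), the region $|V|\le\eta$ contributes $O(\eta^{1/2})$ in mean. The definition of $c_A$ now gives $K^\pm_{s\wedge\theta}-s\wedge\theta\to0$. ∎

*Proof of Proposition 5.* Stop also when $|Z^\varepsilon|=R+1$. In (7) we have $\ell^k/\varepsilon^2=1/\Lambda$. If $|Q|\ge b_+$, the measure $ds/(\Lambda\sqrt{|AV|^2+\delta^2|Q|^2})$ lies between $dK^-$ and $dK^+$. If $|Q|<b_+$, then $\nabla P(Z^\varepsilon)=o(1)$ and

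$$\frac{|Q|\,ds}{\Lambda\sqrt{|AV|^2+\delta^2|Q|^2}}\le b_+\,dK^+, \tag{11}$$

because the left side increases with $|Q|$. In both cases, the first term of (7) differs from $-\nabla P(Z^\varepsilon)\,dK^+$ by at most $C(dK^+-dK^-)+o(1)\,dK^+$. By Lemma 14, the total error tends to zero.

Lemma 14 also shows that the stopped processes $Z^\varepsilon$ are tight in $C([0,S])$. Approximation by Riemann sums then gives $\int\nabla P(Z^\varepsilon)\,(dK^+-ds)\to0$, uniformly and in probability. Thus $Z^\varepsilon$ solves the integral form of (3) up to a vanishing error. By Gronwall's inequality, $Z^\varepsilon-Z\to0$ up to the minimum of the stopping time and $\zeta_R$. With probability tending to one, this minimum is therefore $S\wedge\zeta_R$. Finally, $x/\ell=(Z^\varepsilon,0)+o(1)$ on this interval. ∎

### B. Explosion

*Proof of Proposition 6.* Write $\mathcal A=\Delta-\nabla P\cdot\nabla$. By Girsanov's theorem, $Z$ stays close to any prescribed smooth path with positive probability, locally uniformly in the initial point. This proves (i).

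*(ii).* Since $\mathcal A|z|^2=2m-2kP$, there is no explosion when $P\ge0$. Otherwise, fix a large $K_0$ and set
$$\Omega=\{z\neq0:\ h(z)>0,\ h(z)^2|z|^k\ge K_0\}.$$
This set has nonempty interior. Start from $z_0\in\Omega$, and put $h_0=h(z_0)$ and $\Phi=h_0/h+|z_0|^k/|z|^k$. On $\{h>0,\ \Phi\le4\}$ we have $h\ge h_0/4$ and $h|z|^k\ge cK_0$. Moreover,

$$-\nabla P=|z|^k\nabla h+kh|z|^{k-2}z,\qquad z\cdot\nabla h=0. \tag{12}$$

For large $K_0$, it follows that on this set
$$\mathcal Ah^{-1}\le Ch^{-2}|z|^{-2},\qquad\mathcal A|z|^{-k}\le-h|z|^{-2},\qquad\mathcal A|z|^{2-k}\le-h.$$
The first two bounds give $\mathcal A\Phi\le(C/h_0-h_0|z_0|^k/4)|z|^{-2}\le0$. As $\Phi(z_0)=2$, with probability at least $1/2$ the value $4$ is never reached. On that event the third bound forces explosion. So the event
$$E=\Big\{\zeta<\infty,\ \liminf_{s\uparrow\zeta}h(Z_s)>0\Big\}$$
has probability at least $1/2$ from every point of $\Omega$, and positive probability from every point.

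Outside $\Omega$ we have $-P\le\sqrt{K_0}\,|z|^{k/2}$. Since $k\le4$, this gives $\mathcal A|z|^2\le C(1+|z|^2)$ there. Hence, almost surely, an exploding path visits $\Omega$ during $[\zeta_R,\zeta)$ for every integer $R$. At the first such visit, the conditional probability of $E$ is at least $1/2$. By Lévy's zero–one law, $E=\{\zeta<\infty\}$ up to a null set.

*(iii).* By the same zero–one law, it suffices to bound $\mathbb P_z(\zeta<\infty)$ below uniformly in $z$. We already have such a bound on $\Omega$ and on each compact set.

For the quartic, take $\psi'(s)=(4+s^2)^{-3/4}$. Then $\psi$ is bounded and $|\psi''|\le\psi'/2$. Since $|\nabla P|\ge c|z|^3$, outside some ball we have
$$\mathcal A\psi(P)\le\psi'(P)\big(\Delta P-\tfrac12|\nabla P|^2\big)\le-c.$$
Thus $Z$ explodes or reaches this ball, which suffices.

Now let $P$ be a nonzero cubic. Directions along which $P$ is constant carry an independent Brownian motion and can be discarded. The linear map $z\mapsto D^2P(z)$ is then injective. So the closed convex cone $\mathcal K=\{z:D^2P(z)\succeq0\}$ contains no line.

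If $\mathcal K\ne\{0\}$, let $e$ be the point of least norm in the convex hull of its unit vectors. Then $e\in\mathcal K$, and $e\cdot z>0$ on $\mathcal K\setminus\{0\}$. Since $e\cdot\nabla P(z)=\frac12z^TD^2P(e)z\ge0$, we have
$$e\cdot Z_s\le e\cdot Z_0+\sqrt2\,e\cdot B_s.$$
So $Z$ explodes or reaches $\{e\cdot z\le-1\}$, and we restart it there. If $\mathcal K=\{0\}$, put $e=0$ and skip this step.

For large $R_0$, we have $\mathcal A|z|^{-1/4}\ge1/2$ on $\{|z|>R_0,\ P>|z|^{9/4}\}$. The mean time to explode or leave this set is thus at most $2R_0^{-1/4}$. Hence, with probability at least $1/2$, $Z$ explodes or reaches a point $z_0$ outside this set with $e\cdot z_0\le0$.

It remains to treat such points with $\rho:=|z_0|>R_0$. They satisfy $P(z_0)\le\rho^{9/4}$. By compactness and homogeneity, the least eigenvalue of $D^2P(z_0)$ is $-\lambda$ with $c\rho\le\lambda\le C\rho$. Let $w$ be a corresponding unit eigenvector. Let $S=\rho^{-9/10}$, and let $U$ be the ball of radius $\rho^{4/5}$ about $z_0$.

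On $[0,S]$ write $B_s=B^0_s+sS^{-1/2}Gw$, where $G$ is standard normal and independent of $B^0$. Fix $B^0$, and suppose two values $G,G'$ give paths that stay in $U$. Their difference $J$ satisfies
$$\dot J=-\bar H_sJ+bw,\qquad J_0=0,\qquad b=\sqrt{2/S}\,(G-G'),$$
where $S\|\bar H_s-D^2P(z_0)\|\le C\rho^{-1/10}$. Gronwall's inequality and Duhamel's formula give, for large $\rho$,
$$2\rho^{4/5}\ge|J_S|\ge|b|\,(e^{\lambda S}-1)/(2\lambda).$$
As $\lambda S\ge c\rho^{1/10}$, such values of $G$ lie in an interval whose length tends to $0$ as $\rho\to\infty$. So, with probability tending to one, $Z$ leaves $U$ at a time $T\le S$.

With probability tending to one we also have $\sup_{s\le S}|B_s|\le1$. Then $\int_0^T|\nabla P|\,ds\ge\rho^{4/5}/2$, and Cauchy–Schwarz gives $\int_0^T|\nabla P|^2ds\ge\rho^{5/2}/4$. By Itô's formula and the exponential martingale inequality, outside a further event of probability at most $e^{-\rho/2}$,
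$$P(Z_T)\le P(z_0)+C\rho-\tfrac12\int_0^T|\nabla P|^2ds\le-c\rho^{5/2}.$$
Hence $Z_T\in\Omega$. Choosing $R_0$ large completes the proof. ∎

### C. From explosion to escape

Proposition 5 only covers distances of order $\ell$. We now show that explosion of $Z$ carries $X^\varepsilon$ a distance of order one. For $t\le\tau_{r_0}$ define
$$M_t=\int_0^t\varepsilon\Delta\xi\,dt'+\sqrt{2\varepsilon}\int_0^tD\xi\,dW,\qquad\bar\xi=\xi-M,\qquad\rho=|\bar\xi|.$$
Then $\bar\xi$ is absolutely continuous, with derivative $-q/|\nabla f|$.

**Lemma 15.** *Given $\gamma>0$, there is $r_1>0$ such that the following holds for every $D\ge1$ and all sufficiently large $R$. Suppose that on a time interval*
$$|X^\varepsilon|\le r_1,\quad\rho\ge R\ell/2,\quad|M|\le D\sqrt{\ell\rho},\quad Y\le L^2,\quad|h(\bar\xi)|\ge\gamma.$$
*Then $h(\bar\xi)$ falls by at most $\gamma/2$ on this interval. Almost everywhere on it, $\dot\rho$ has the sign of $h(\bar\xi)$, and*

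$$|\dot\rho|\ge\frac{\gamma\rho^{k-1}}{|\nabla f|}\ge\frac{c\gamma}{1+\varepsilon Y_+\rho^{1-k}}. \tag{13}$$

*Proof.* For large $R$ we have $|M|\le\rho/2$, so $\rho\le4|X^\varepsilon|$. By (4),
$$|q-\nabla P(\bar\xi)|\le C\big(|M|\rho^{k-2}+\rho^k+\varepsilon^2L^4\big)\le\omega(\rho)\rho^{k-1},$$
where $\omega(\rho)=C(\rho+D\sqrt{\ell/\rho})$. Choose $r_1$ and $R$ so that $\omega\le\gamma$. By (12),
$$\Big|\dot\rho-\frac{kh\rho^{k-1}}{|\nabla f|}\Big|\le\frac{\omega\rho^{k-1}}{|\nabla f|},\qquad\frac d{dt}h(\bar\xi)\ge-\frac{C\omega\rho^{k-2}}{|\nabla f|}.$$
The first bound and (5) give the sign of $\dot\rho$ and (13). Since $\rho$ is monotone, the fall of $h$ is at most
$$C\gamma^{-1}\int_{R\ell/2}^{4r_1}\omega(\rho)\,\frac{d\rho}\rho\le C\gamma^{-1}\big(r_1+DR^{-1/2}\big).$$
This is below $\gamma/2$ for small $r_1$ and large $R$. ∎

**Proposition 16.** *Take admissible initial conditions with limit $z$, and let $S>0$. For every $r>0$,*

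$$\liminf_{\varepsilon\to0}\mathbb P(\tau_r>St_\varepsilon)\ge\mathbb P_z(\zeta>S). \tag{14}$$

*For every $\eta\in(0,1)$, there is $r=r(z,S,\eta)>0$ such that*

$$\liminf_{\varepsilon\to0}\mathbb P(\tau_r\le St_\varepsilon+\eta)\ge\mathbb P_z(\zeta<S)-\eta. \tag{15}$$

*Proof.* Inequality (14) follows from Proposition 5 on letting $R\to\infty$.

For (15), Proposition 6(ii) provides $\gamma>0$ such that, for all large $R$, the event
$$\{\zeta_R<S-\gamma,\ h(Z_{\zeta_R})>3\gamma\}$$
has probability at least $\mathbb P_z(\zeta<S)-\eta/2$. Choose $D$ so that the following bounds hold, before $\tau_{r_0}$, with probability at least $1-\eta/2$ for small $\varepsilon$:

- $|M_t|\le D\ell$ for $t\le St_\varepsilon$;
- $|M_t|\le L\sqrt{\varepsilon(t+t_\varepsilon)}$ and $Y<L^2$ for $t\le St_\varepsilon+1$;
- $|K^-_s-s|\le\gamma/4$ for $s\le\theta$.

These follow from Doob's inequality, the exponential martingale inequality on $O(L)$ dyadic time intervals, and Lemmas 13 and 14. Work on the intersection of all these events, with $R$ large and fixed. By Proposition 5, outside an event of probability $o(1)$, at time $t_0=t_\varepsilon\zeta_R$ we have $R\ell/2<\rho<2R\ell$ and $h(\bar\xi)>2\gamma$.

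*First stage.* Follow the path until $\rho=L^3\ell$ or $t=St_\varepsilon$. By Lemma 15 and continuity, $\rho$ increases and $h>\gamma$. Also $t/t_\varepsilon\le\theta$. Using $\Lambda t_\varepsilon/\varepsilon=\ell^{2-k}$ together with (5), (6) and (13), we obtain
$$\tfrac12\ell^{2-k}\big(K^-_{t/t_\varepsilon}-K^-_{\zeta_R}\big)\le\int_{t_0}^t\frac{dt'}{|\nabla f|}\le\gamma^{-1}(R\ell/2)^{2-k}.$$
For large $R$ this forces $t-t_0\le\gamma t_\varepsilon$. So $\rho$ reaches $L^3\ell$ before time $St_\varepsilon$.

*Second stage.* Let $r\le r_1$. As long as $t\le\tau_r$ and the hypotheses of Lemma 15 hold, integration of (13) gives
$$t\le St_\varepsilon+C_\gamma\big(\rho+\varepsilon L^2(L^3\ell)^{2-k}\big)\le St_\varepsilon+C_\gamma\big(\rho+\Lambda t_\varepsilon/L\big).$$
Here $\rho\le4r$, and $\Lambda t_\varepsilon/L$ is both $o(1)$ and $O(t_\varepsilon)$. Thus $t<St_\varepsilon+\eta$ if $r$ is small. The second bound on $M$ now gives
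$$|M_t|\le CL(\ell+\sqrt{\varepsilon\rho})=o(\sqrt{\ell\rho}),$$
because $\rho\ge L^3\ell$ and $L^2\varepsilon/\ell\to0$. Meanwhile $\rho$ increases and $h>3\gamma/2$. So no hypothesis of Lemma 15 can fail before $\tau_r$, and hence $\tau_r\le St_\varepsilon+\eta$. ∎

### D. Negative curvature

**Lemma 17.** *If $H$ has a negative eigenvalue, there is $\beta\in(0,1)$ such that, for all small $r$,*
$$\limsup_{\varepsilon\to0}\sup_{x_0\in B_r}\mathbb E_{x_0}\tau_r\le Cr^{2-2\beta}.$$

*Proof.* The Łojasiewicz inequality [20] gives $|\nabla f|\ge c|f|^\beta$ near $0$, for some $\beta\in(0,1)$. Let $\bar t=\mathbb E(t\wedge\tau_r)$. We split this time according to the size of the gradient.

Take $\psi'(s)=(s^2+\varepsilon^2)^{-\beta/2}$, so that $\varepsilon|\psi''|\le\psi'/2$. On a ball where $|\nabla f|\le1$,
$$\mathcal L\psi(f)\le-\tfrac12\psi'(f)|\nabla f|+C\varepsilon^{1-\beta}\le-c\,\mathbf 1_{\{|\nabla f|\ge\varepsilon^\beta\}}+C\varepsilon^{1-\beta}.$$
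The oscillation of $\psi(f)$ on $B_r$ is $O(r^{2-2\beta})$. So the mean time spent with $|\nabla f|\ge\varepsilon^\beta$ is at most $Cr^{2-2\beta}+C\varepsilon^{1-\beta}\bar t$.

Write $x=(x_+,x_-)$ according to the nonnegative and negative eigenspaces of $H$. By the center-stable manifold theorem [21], GD has a locally invariant $C^2$ graph $x_-=\chi(x_+)$ with $\chi(0)=0$ and $D\chi(0)=0$. Put $\nu=x_--\chi(x_+)$. The $C^1$ map $-D\nu\,\nabla f$ vanishes on the graph, and its $x_-$-derivative at $0$ is positive definite. Therefore $-\nu\cdot D\nu\,\nabla f\ge c|\nu|^2$ near $0$.

Let $a=\varepsilon^{(1+\beta)/2}$ and $w=(|\nu|^2+a^2)^{1/2}$. Then $|\nabla w|\le2$ and $\Delta w\ge a^2/w^3-C$, so
$$\mathcal L\log(w+\sqrt\varepsilon)\ge\frac{c}{w+\sqrt\varepsilon}\Big(\frac{|\nu|^2}{w|\nabla f|}+\frac{\varepsilon a^2}{w^3}\Big)-C.$$
Where $|\nabla f|<\varepsilon^\beta$, the right side is at least $c\varepsilon^{-\beta/2}-C$. To see this, use the first summand if $|\nu|\ge a$, and the second otherwise. The logarithm has oscillation $O(L)$, so the mean time spent in this region is at most $C\varepsilon^{\beta/2}(L+\bar t)$.

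Add the two bounds, absorb the terms containing $\bar t$, and let $t\to\infty$. ∎

### E. Proofs of the theorems

*Proof of Theorem 7.* The sets of paths with $\max_{[0,t]}|X|\ge r$ and with $\max_{[0,t]}|X|\le r$ are both closed. Along the sequence defining $X$, the portmanteau theorem therefore gives

$$\mathbb P(\sigma<t)\ge\sup_{r>0}\limsup_\varepsilon\mathbb P(\tau_r\le t),\qquad\mathbb P(\sigma\ge t)\ge\inf_{r>0}\limsup_\varepsilon\mathbb P(\tau_r>t). \tag{16}$$

If $H$ has a negative eigenvalue, Lemma 17 and Markov's inequality give $\sigma=0$. If $H\succ0$, Lemma 13 gives $\sigma=\infty$. So assume $H\succeq0$ and $m\ge1$.

If $k=3$ or $n=1$, then $t_\varepsilon\to0$. Hence (15) and (16) give $\mathbb P(\sigma=0)\ge\mathbb P(\zeta<\infty)$. This is (iii), and with Proposition 6(iii) it completes (i).

If $k=4$ and $n\ge2$, then $t_\varepsilon=c_A^{-1/2}$. By (14)–(16), for every $S>0$,
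$$\mathbb P(\sqrt{c_A}\,\sigma\le S)\ge\mathbb P(\zeta<S),\qquad\mathbb P(\sqrt{c_A}\,\sigma\ge S)\ge\mathbb P(\zeta>S).$$
The two distribution functions agree at all common continuity points, which proves (ii).

For (iv) we have $k=4$ and $P\ge0$. Equations (6) and (7), Lemma 14 and (11) remain valid, with the same proofs, if we take $\ell=\sqrt\varepsilon$ and $t_\varepsilon=1$ while keeping $\Lambda$ unchanged. Indeed, this alters the scales only by powers of $L$ and constants.

Stop when $|Z^\varepsilon|=R$. Euler's identity and (6) give $Z^\varepsilon\cdot Q\ge-C_R\ell L^{12}$. Use this bound when $|Q|\ge b_+$, and (11) otherwise. The first term of (7) then contributes at most
$$C_R\Lambda(\ell L^{12}+L^{-2})\,dK^+=o(1)\,dK^+$$
to $d|Z^\varepsilon|^2$. The remaining drift is at most $2m+1$. Stop also when $K^+=S+1$, which by Lemma 14 happens with probability $o(1)$. Optional stopping yields
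$$\limsup_{\varepsilon\to0}\mathbb P\Big(\sup_{s\le\theta}|Z^\varepsilon_s|\ge R\Big)\le(2m+1)S/R^2.$$
Letting $R\to\infty$ shows that $\mathbb P(\tau_r>S)\to1$ for all $r$ and $S$. By (16), $\sigma=\infty$ a.s. ∎

*Proof of Theorem 12.* Let $e$ be the given local minimizer on the sphere. Choose a closed spherical cap $\mathcal C$ about $e$, and $\gamma>0$, such that $h\le-\gamma$ on $\mathcal C$ and $h\le h(e)-2\gamma$ on its boundary. For a small fixed $r'\le r_1/10$, set
$$O=\{x\in B_{r'}:\ |v|<|\xi|^3,\ \ \xi/|\xi|\in\operatorname{int}\mathcal C,\ \ h(\xi)>h(e)-\gamma\}.$$
On $O$ we have $Y\le1$, so Lemma 13 applies. Here $\ell$ is a constant multiple of $\sqrt\varepsilon$. Taking $D$ large, we therefore have $|M|\le D\ell$ on $[0,1\wedge\tau_{r_0}]$ with probability as close to one as we wish.

On these events, up to time $1$ and as long as $\rho\ge R\ell$, Lemma 15 shows that $\rho$ decreases and $\bar\xi/\rho$ stays in $\mathcal C$. In particular $X^\varepsilon$ stays in $B_{r_1}$. By (13), the time so spent with $Y\le R$ is at most $C_\gamma(r'+1/R)$, which is below $1/2$ for small $r'$ and large $R$. By Lemma 13, the time spent with $Y>R$ has mean $O(R^{-2})$.

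Hence, for every $\eta>0$, there is $R$ such that with probability at least $1-\eta$, for small $\varepsilon$, the process reaches
$$\{|u|\le2R\ell,\ |v|\le C\varepsilon L\}$$
by time $1$. Restart there by the strong Markov property. Since (14) holds for every admissible family, a subsequence argument makes it uniform over these starting points. Passing to the limit with closed sets of paths, as in (16), gives
$$\mathbb P\big(\exists\,t\le1:\ X\equiv0\text{ on }[t,t+T]\big)\ge(1-\eta)\inf_{|z|\le2R}\mathbb P_z\big(\zeta>\sqrt{c_A}\,T\big).$$
The infimum is positive, tends to $1$ as $T\to0$, and equals $1$ if $P\ge0$. This proves the first assertion, (i) and (ii).

In case (iii), $\zeta<\infty$ a.s. from every $z$. Since (15) holds for every admissible family, a finite cover of $\{|z|\le2R\}$ gives $r$ and $T$ such that the restarted process leaves $B_r$ by time $T$ with probability at least $1-\eta$, uniformly for small $\varepsilon$. So with probability at least $1-2\eta$, the limit $X$ visits $0$ and afterwards reaches distance $r$. Let $\eta\to0$. ∎
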